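\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Steady-State Error of Distributed Optimization\\ with Inexact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We determine how far from optimality the estimates of the distributed subgradient method can be in the long run when each of $m$ agents uses a first-order $(\delta,L)$-oracle. Zhu, Zhang and Tang proved that the limit inferior of the objective gap is at most $m\delta$, assuming bounded oracle outputs and square summable step sizes. Without these two assumptions, we prove that the limit superior is at most $m\delta\min\{2n-1,\,1+\frac12\ln^+(2\kappa)\}$ at every agent, where $n$ is the dimension and $\kappa$ is a condition number. Explicit examples show that this bound has the right order in $n$ and $\kappa$ for every admissible step size sequence. The first term in the minimum is optimal within a factor of two, and the second is optimal up to an additive constant.

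\section{Introduction}

Suppose that $m$ agents are linked by a communication network and that agent $i$ holds a convex function $f_i\colon\R^n\to\R$. Their common task is to solve
\begin{align}\label{prob}
\min_{x\in\R^n} f(x)=\sum_{i=1}^m f_i(x),
\end{align}
whose optimal value we denote by $f^*$. The basic algorithm for this task is the distributed subgradient method of Nedi\'c and Ozdaglar \cite{NO}.

When subgradients come from smoothing or from an inner numerical routine, they are only approximate. The $(\delta,L)$-oracle of Devolder, Glineur and Nesterov \cite{DGN} is a standard model of such information. Zhu, Zhang and Tang \cite{ZZT} analyzed the distributed subgradient method in this model. Their main theorem states that the network average satisfies
\begin{align}\label{eq:old}
\liminf_{k\to\infty} f(x_{\rm av}(k))\le f^*+m\delta,
\end{align}
provided that the oracle outputs are bounded, every communication graph is connected, and the step sizes are square summable but not summable. With exact or unbiased subgradients, some of these hypotheses have been relaxed. Wang and Ren \cite{WR} dispense with square summability for bounded subgradients, and Wu, Yin and Dai \cite{WYD} allow unbounded subgradients for strongly convex functions.

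Inequality \eqref{eq:old} concerns a subsequence. An agent cannot evaluate $f$ by itself, so it does not know at which times its estimate is good. The classical centralized results on persistent errors have a similar form \cite{SoZa,Kiwiel,NB,DGN}: they bound the best value, the value at a time average, or the distance to a set of nearly optimal points. Converting a distance bound into an objective bound costs a factor proportional to a condition number; see Remark \ref{rem:cond}.

For exact subgradients, the last iterate is well understood. With standard step sizes it loses a factor logarithmic in the number of iterations \cite{SZ,HLPR,ZG}. A bound that grows with the horizon, however, says nothing about the steady state under a persistent error. The work closest to ours in technique is that of Beretta, Cesari, Colomboni and Paudice \cite{BCCP}. For the centralized method with exact subgradients and constant step $\alpha$ on an $M$-Lipschitz function on $\R^n$, they show that the last value exceeds the best one by at most $n\alpha M^2$, and that linear growth in $n$ is necessary. This leads to the following question: {\it What accuracy is guaranteed at all large times when the local oracles are inexact?}

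We answer it as follows.
\begin{itemize}
\item We prove that every agent satisfies
\[
\limsup_{k\to\infty} f(x_i(k))\le f^*+m\delta\,\min\Big\{2n-1,\ 1+\tfrac12\ln^+(2\kappa)\Big\},
\]
where $\kappa$ is defined in \eqref{eq:kappa}. This bound and \eqref{eq:old} hold for all vanishing nonsummable step sizes and for jointly connected directed graphs. Boundedness of the oracle outputs becomes a conclusion, even if the solution set is unbounded.
\item We show that the worst-case factor multiplying $m\delta$ has order $\min\{n,\ln\kappa\}$. It lies between $n$ and $2n-1$ when $\kappa$ is unrestricted, and it equals $\frac12\ln\kappa+O(1)$ when $n$ is unrestricted. In particular, the limit inferior in \eqref{eq:old} can be replaced by the limit superior for all problems in $\R^n$ if and only if $n=1$.
\end{itemize}

The geometric step behind the factor $2n-1$ (Lemma \ref{lem:dim}) is an adaptation of the obtuse-angle argument of \cite{BCCP}. The logarithmic bound rests on a different principle: the distances from the iterate to the sublevel sets of $f$ decay exponentially in the level (Lemma \ref{lem:exp}). Our examples start from maxima of linear functions of the triangular type used in \cite{HLPR,ZG}. To our knowledge, the logarithmic bound and the matching steady-state lower bounds are new even for a single agent.

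Section \ref{sec:pre} fixes the terminology, and Section \ref{sec:rule} states the algorithm and the assumptions. The upper bounds are proved in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:ex}. Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, ${\bf 1}$ for the all-one vector, $e_j$ for the $j$th coordinate vector, and $\mathrm{col}(\cdot)$ for stacked vectors. We set $\ln^+t=\ln\max\{t,1\}$. Throughout, the solution set $\X^*$ of \eqref{prob} is nonempty and $x^*$ is one of its points. For $a\ge0$, let
\[
F=f-f^*,\qquad \X_a=\{x\mid F(x)\le a\},\qquad d_a(x)=\mathrm{dist}(x,\X_a).
\]

\subsection{Convex function and inexact oracle}

Let $\phi\colon\R^n\to\R$ be convex and $\e\ge0$. The set $\partial_\e\phi(x)$ consists of all $g$ such that $\phi(y)\ge\phi(x)+g^\top(y-x)-\e$ for every $y$, and $\partial\phi=\partial_0\phi$. We use the sum rule $\partial f=\sum_i\partial f_i$ for finite convex functions \cite[Theorem 23.8]{Rock}.

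Given $\delta\ge0$ and $L>0$, a $(\delta,L)$-oracle for $\phi$ assigns to each $x$ a pair $(\hat\phi,g)\in\R\times\R^n$ such that
\begin{align}\label{eq:oracle}
0\le\phi(y)-\hat\phi-g^\top(y-x)\le\frac L2\|y-x\|^2+\delta\qquad\text{for all }y\in\R^n.
\end{align}
The choice $y=x$ gives $\phi(x)-\delta\le\hat\phi\le\phi(x)$, and hence $g\in\partial_\delta\phi(x)$.

We also need the classical fact that $\R^n$ does not contain $n+2$ vectors $u_1,\dots,u_{n+2}$ with pairwise negative inner products. Indeed, a linear dependence among the first $n+1$ can be written as $\sum_{j\in I}\lambda_ju_j=\sum_{j\in J}\lambda_ju_j$, with $I,J$ disjoint, $I\neq\emptyset$ and all $\lambda_j>0$. The inner product of the two sides is nonpositive, so both vanish. Multiplying the left side by $u_{n+2}$ then gives a contradiction.

\section{Distributed Rule with Inexact Oracle}\label{sec:rule}

Starting from arbitrary points $x_i(1)\in\R^n$, the agents run the rule studied in \cite{ZZT}:
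\begin{align}\label{alg}
x_i(k+1)=\sum_{j=1}^m w_{ij}(k)x_j(k)-\alpha_kg_i(k),\qquad k\ge1.
\end{align}

\begin{ass}\label{ass:oracle}
Each $f_i$ is convex, and $g_i(k)$ is the vector returned at $x_i(k)$ by a $(\delta_k,L_k)$-oracle for $f_i$. Moreover, $\delta:=\limsup_{k\to\infty}\delta_k<\infty$.
\end{ass}

\begin{ass}\label{ass:graph}
The matrices $W(k)=[w_{ij}(k)]$ are doubly stochastic. Their diagonal entries and their nonzero entries are at least some $\eta>0$. For some $B\ge1$, the union of the directed graphs of any $B$ consecutive matrices is strongly connected.
\end{ass}

\begin{ass}\label{ass:step}
The step sizes satisfy $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
\end{ass}

No bound is imposed on $L_k$. The hypotheses under which \eqref{eq:old} is proved in \cite{ZZT} imply all three assumptions.

We say that the oracle parameters are {\it fixed} if $(\delta_k,L_k)=(\delta,L)$ for all $k$ and $\delta>0$. In that case we define
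\begin{align}\label{eq:kappa}
R=\sup\{\mathrm{dist}(x,\X^*)\mid F(x)\le m\delta\},\qquad \kappa=\frac{LR^2}{\delta}\in[0,\infty].
\end{align}

Under Assumption \ref{ass:graph}, it is known \cite{NOOT} that there are $C_0\ge1$ and $q\in(0,1)$ such that
\begin{align}\label{eq:mix}
\Big\|W(k)\cdots W(s)-\frac{{\bf 1}{\bf 1}^\top}{m}\Big\|\le C_0q^{k-s+1},\qquad 1\le s\le k+1,
\end{align}
where an empty product is the identity. Put ${\bf x}(k)=\mathrm{col}(x_1(k),\dots,x_m(k))$, $x_{\rm av}(k)=\frac1m\sum_ix_i(k)$ and $\bar{\bf x}(k)={\bf x}(k)-{\bf 1}\otimes x_{\rm av}(k)$. Averaging \eqref{alg} gives
\begin{align}\label{eq:av}
x_{\rm av}(k+1)=x_{\rm av}(k)-\frac{\alpha_k}{m}g(k),\qquad g(k)=\sum_{i=1}^mg_i(k).
\end{align}

\section{Convergence Analysis}\label{sec:conv}

We will treat \eqref{eq:av} as an inexact proximal iteration. For $\e>0$, call a finite or infinite sequence $z(S),z(S+1),\dots$ an {\it $\e$-trajectory} if each step satisfies
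\[
z(k)-z(k+1)\in\gamma_k\,\partial_\e f(z(k+1))\quad\text{for some }\gamma_k>0.
\]
For such a sequence and every $y\in\R^n$,
\begin{align}
(z(k)-z(k+1))^\top(y-z(k+1))&\le\gamma_k\big[F(y)-F(z(k+1))+\e\big],\label{eq:T1}\\
\|z(k+1)-y\|^2-\|z(k)-y\|^2&\le2\gamma_k\big[F(y)-F(z(k+1))+\e\big].\label{eq:T2}
\end{align}
The first inequality is the definition, and the second follows by expanding $\|z(k)-y\|^2$ around $z(k+1)$.

Our first lemma limits how high a trajectory can climb. The use of last visits, midpoints and obtuse angles in its proof is due to \cite{BCCP}.

\begin{lemma}\label{lem:dim}
Every point of an $\e$-trajectory satisfies
\[
F(z(k))\le\max\{F(z(S)),\e\}+2(n-1)\e.
\]
\end{lemma}
\pb
Let $b_j=\max\{F(z(S)),\e\}+(2j-3)\e$ for $1\le j\le n$. The claimed bound is $b_n+\e$. Suppose it fails, and let $T>S$ be the first index with $F(z(T))>b_n+\e$. Put $y_1=x^*$. For $2\le j\le n$, put $y_j=z(k_j)$, where $k_j$ is the last index in $[S,T)$ with $F(z(k_j))\le b_j$. Then $F(y_j)\le b_j$ for all $j$. Set $u_j=y_j-z(T)$.

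Let $1\le j<l\le n$ and $y=(y_j+y_l)/2$. Convexity gives $F(y)\le b_l-\e$, whereas $F(z(k+1))>b_l$ for $k_l\le k<T$. By \eqref{eq:T2}, $\|z(T)-y\|<\|y_l-y\|$, that is,
\[
u_j^\top u_l=\|z(T)-y\|^2-\|y_l-y\|^2<0.
\]
Next, put $u_{n+1}=z(T-1)-z(T)$. Inequality \eqref{eq:T1} with $k=T-1$ and $y=y_j$ gives $u_{n+1}^\top u_j<0$ for $j\le n$. Finally, take $u_{n+2}\in\partial f(z(T))$. The values of $F$ at $y_1,\dots,y_n$ and $z(T-1)$ are smaller than $F(z(T))$, so $u_{n+2}^\top u_j<0$ for $j\le n+1$. We have found $n+2$ vectors with pairwise negative inner products, which is impossible.
\pe

The second lemma does not involve the dimension. It controls the distances to all sublevel sets at once.

\begin{lemma}\label{lem:exp}
Suppose that $d_0(x)\le r$ for all $x\in\X_\e$. Then every $\e$-trajectory with $F(z(S))\le\e$ satisfies
\begin{align}\label{eq:exp}
d_a(z(k))\le r\exp(-a/\e)\qquad\text{for all }a\ge0\text{ and }k\ge S.
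\end{align}
\end{lemma}
\pb
We first note that
\begin{align}\label{eq:interp}
a\ge b\ge0,\quad F(x)\le b+\e\quad\Longrightarrow\quad d_a(x)\le\exp\big(-(a-b)/\e\big)\,d_b(x).
\end{align}
To see this, let $\lambda=(a-b)/\e$. If $\lambda\ge1$, then $d_a(x)=0$. Otherwise, let $y$ be the projection of $x$ onto $\X_b$. The point $y+\lambda(x-y)$ lies in $\X_a$ by convexity, so $d_a(x)\le(1-\lambda)d_b(x)\le\exp(-\lambda)d_b(x)$.

Taking $b=0$ in \eqref{eq:interp} proves \eqref{eq:exp} at every index with $F(z(k))\le\e$, including $k=S$. Now assume \eqref{eq:exp} at index $k$, and suppose that $b:=F(z(k+1))-\e>0$. For $a\le b$, apply \eqref{eq:T2} with $y$ the projection of $z(k)$ onto $\X_a$. The right side is nonpositive, and therefore
\[
d_a(z(k+1))\le d_a(z(k))\le r\exp(-a/\e).
\]
For $a>b$, combine the case $a=b$ with \eqref{eq:interp}. This completes the induction.
\pe

We now return to the network. The next lemma replaces the boundedness assumption of \cite{ZZT}. Let $\bar\delta=\sup_k\delta_k<\infty$.

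\begin{lemma}\label{lem:growth}
Under Assumption \ref{ass:oracle}, there is $c>0$ such that
\[
\|p\|\le c\big(1+\sqrt{F(z)}+\|x-z\|\big)
\]
for all $i$, all $x,z\in\R^n$ and all $p\in\partial_{\bar\delta}f_i(x)$.
\end{lemma}
\pb
Choose $p_i^*\in\partial f_i(x^*)$ with $\sum_ip_i^*=0$, and put $F_i(x)=f_i(x)-f_i(x^*)-(p_i^*)^\top(x-x^*)$. Then $F_i\ge0$ and $\sum_iF_i=F$. Since $F_i-f_i$ is affine, $F_i$ admits a $(\delta_1,L_1)$-oracle. Query it at $x$ and add the upper bounds in \eqref{eq:oracle} for the points $y$ and $2x-y$. As $F_i(2x-y)\ge0$, this gives
\begin{align}\label{eq:double}
F_i(y)\le2F_i(x)+L_1\|y-x\|^2+2\bar\delta\qquad\text{for all }x,y.
\end{align}
The vector $p'=p-p_i^*$ belongs to $\partial_{\bar\delta}F_i(x)$. At $y=x+p'/(2L_1)$ we thus have $F_i(y)\ge F_i(x)+\|p'\|^2/(2L_1)-\bar\delta$, and \eqref{eq:double} yields $\|p'\|^2\le4L_1(F_i(x)+3\bar\delta)$. A second use of \eqref{eq:double} gives $F_i(x)\le2F(z)+L_1\|x-z\|^2+2\bar\delta$. The claim follows.
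\pe

\begin{lemma}\label{lem:cons}
Under Assumptions \ref{ass:oracle}--\ref{ass:step}, the sequences $g_i(k)$ are bounded, $\bar{\bf x}(k)\to0$, and $f(x_i(k))-f(x_{\rm av}(k))\to0$ for each $i$. For every $\e>m\delta$, some tail of $\{x_{\rm av}(k)\}$ is an $\e$-trajectory with $\gamma_k=\alpha_k/m$.
\end{lemma}
\pb
Write $z(k)=x_{\rm av}(k)$ and define
\[
H_k=1+\max_{s\le k}\sqrt{F(z(s))},\qquad \omega_k=\|\bar{\bf x}(k)\|/H_k.
\]
We first estimate all errors relative to $H_k$, and then show that $H_k$ is bounded.

By Lemma \ref{lem:growth}, $\|g_i(s)\|\le cH_s(1+\omega_s)$. Unroll \eqref{alg} and apply \eqref{eq:mix}. Since $H_k$ is nondecreasing and at least one, we obtain
\[
\omega_{k+1}\le\beta_k\big(1+\max_{s\le k}\omega_s\big),\qquad
\beta_k=C_0q^k\|{\bf x}(1)\|+C_0c\sqrt m\sum_{s=1}^kq^{k-s}\alpha_s.
\]
Here $\beta_k\to0$ because $\alpha_k\to0$. Once $\beta_k\le1/2$, we have $\omega_{k+1}\le\max\{1,\max_{s\le k}\omega_s\}$. Hence $\omega_k$ is bounded, and the displayed inequality gives $\omega_k\to0$. Consequently,
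\[
\|g_i(k)\|=O(H_k),\quad \|z(k+1)-z(k)\|=o(H_k),\quad \|z(k+1)-x_i(k)\|=o(H_k).
\]

Take $p_i(k)\in\partial f_i(z(k+1))$. Lemma \ref{lem:growth} with $z=z(k)$ gives $\|p_i(k)\|=O(H_k)$. For every $y$,
\begin{align*}
f_i(y)&\ge f_i(x_i(k))+g_i(k)^\top(y-x_i(k))-\delta_k\\
&\ge f_i(z(k+1))+g_i(k)^\top(y-z(k+1))-\delta_k\\
&\qquad-(p_i(k)-g_i(k))^\top(z(k+1)-x_i(k)).
\end{align*}
The last term is $o(H_k^2)$ and does not depend on $y$. Summing over $i$, we find numbers $\theta_k\ge0$ with $\theta_k\to0$ such that
\begin{align}\label{eq:epsk}
g(k)\in\partial_{\e_k}f(z(k+1)),\qquad \e_k=m\delta_k+\theta_kH_k^2.
\end{align}

Choose $S$ such that $\theta_k\le1/(8n)$ for $k\ge S$. For any $T>S$, the sequence $z(S),\dots,z(T)$ is an $\e$-trajectory with $\e=m\bar\delta+H_T^2/(8n)$. Lemma \ref{lem:dim} gives
\[
F(z(k))\le H_S^2+2nm\bar\delta+H_T^2/4\qquad\text{for }S\le k\le T,
\]
and this is also true for $k<S$. It follows that $H_T\le1+H_S+\sqrt{2nm\bar\delta}+H_T/2$. Thus $\sup_TH_T<\infty$.

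Therefore $g_i(k)$ is bounded, $\bar{\bf x}(k)\to0$, and $\limsup_k\e_k=m\delta$ in \eqref{eq:epsk}. By Lemma \ref{lem:growth}, the subgradients of $f$ at $x_i(k)$ and at $z(k)$ are bounded uniformly in $k$. Hence $|f(x_i(k))-f(z(k))|=O(\|\bar{\bf x}(k)\|)\to0$.
\pe

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:oracle}--\ref{ass:step}, the following hold for every agent $i$.
\begin{itemize}
\item[a)] The sequence $g_i(k)$ is bounded, $x_i(k)-x_{\rm av}(k)\to0$, and
\[
\liminf_{k\to\infty}f(x_i(k))\le f^*+m\delta.
\]
\item[b)] The whole sequence satisfies
\[
\limsup_{k\to\infty}f(x_i(k))\le f^*+(2n-1)\,m\delta.
\]
\item[c)] If the oracle parameters are fixed and $\kappa<\infty$, then
\[
\limsup_{k\to\infty}f(x_i(k))\le f^*+\Big(1+\frac12\ln^+(2\kappa)\Big)m\delta.
\]
\end{itemize}
The same three inequalities hold for $x_{\rm av}(k)$.
\end{theorem}
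\pb
By Lemma \ref{lem:cons}, it remains to prove the inequalities for $z(k)=x_{\rm av}(k)$.

a) Let $\e>m\delta$, so that a tail of $\{z(k)\}$ is an $\e$-trajectory. If $\liminf_kF(z(k))>\e$, then summing \eqref{eq:T2} with $y=x^*$ and using $\sum_k\alpha_k=\infty$ would make $\|z(k)-x^*\|^2$ negative. Hence $\liminf_kF(z(k))\le\e$, and we let $\e\downarrow m\delta$.

b) Let $\e>m\delta$. By a), there are arbitrarily large $S$ such that $F(z(S))\le\e$ and $\{z(k)\}_{k\ge S}$ is an $\e$-trajectory. Lemma \ref{lem:dim} gives $F(z(k))\le(2n-1)\e$ for all $k\ge S$. Let $\e\downarrow m\delta$.

c) Fix $\e>m\delta$ and $M>m\sqrt{2L\delta}$. Let $x\in\X_\e$, and let $y$ be its projection onto $\X^*$. The point $y+(m\delta/\e)(x-y)$ lies in $\X_{m\delta}$ and has the same projection. Thus $d_0(x)\le r:=\e R/(m\delta)$, as required in Lemma \ref{lem:exp}.

We next bound a true subgradient at the times when $F$ increases. Take $p_i(k)\in\partial f_i(z(k+1))$. Use the upper bound in \eqref{eq:oracle} at $z(k+1)+u$ and the lower bound at $z(k+1)$, both for the query point $x_i(k)$. Since $p_i(k)^\top u\le f_i(z(k+1)+u)-f_i(z(k+1))$, we get
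\[
(p_i(k)-g_i(k))^\top u\le\frac L2\|u+z(k+1)-x_i(k)\|^2+\delta\qquad\text{for all }u.
\]
Maximize over $\|u\|=\sqrt{2\delta/L}$. As $z(k+1)-x_i(k)\to0$, it follows that $\|p_i(k)-g_i(k)\|\le\sqrt{2L\delta}+o(1)$. Hence $p(k)=\sum_ip_i(k)\in\partial f(z(k+1))$ satisfies $\|p(k)-g(k)\|\le M$ for all large $k$. Choose $S$ as in b), large enough that this holds for $k\ge S$.

Suppose that $k\ge S$ and $F(z(k+1))>F(z(k))$. Then
\[
\frac{\alpha_k}{m}\,p(k)^\top g(k)=p(k)^\top(z(k)-z(k+1))\le F(z(k))-F(z(k+1))<0,
\]
so $\|p(k)\|\le\|p(k)-g(k)\|\le M$. The subgradient inequality and Lemma \ref{lem:exp} now give, for every $a\ge0$,
\[
F(z(k+1))\le a+M\,d_a(z(k+1))\le a+Mr\exp(-a/\e).
\]
With $a=\e\ln^+(Mr/\e)$ we obtain
\[
F(z(k+1))\le A:=\e\Big(1+\ln^+\frac{MR}{m\delta}\Big).
\]
Thus $F(z(k+1))\le\max\{F(z(k)),A\}$ for every $k\ge S$. Since $F(z(S))\le\e\le A$, we have $F(z(k))\le A$ for all $k\ge S$. Finally, let $\e\downarrow m\delta$ and $M\downarrow m\sqrt{2L\delta}$, so that $MR/(m\delta)\to\sqrt{2\kappa}$.
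\pe

\begin{remark}\label{rem:cond}
Part a) contains \eqref{eq:old}. The usual neighborhood argument gives $\limsup_kd_0(x_{\rm av}(k))\le R$, which corresponds to the case $a=0$ of Lemma \ref{lem:exp}. Together with \eqref{eq:double}, it bounds the steady-state gap by $(2+\kappa)m\delta$. Part c) replaces this linear dependence on $\kappa$ by a logarithm. For example, if $f$ is $\mu$-strongly convex, then $R^2\le2m\delta/\mu$, and the gap is at most $\big(1+\frac12\ln^+(4mL/\mu)\big)m\delta$.
\end{remark}

The case $\delta=0$ gives exact convergence.

\begin{corollary}\label{cor:exact}
Suppose Assumptions \ref{ass:oracle}--\ref{ass:step} hold and $\delta_k\to0$. Then $f(x_i(k))\to f^*$ for every $i$. If $\X^*$ is bounded, then also $\mathrm{dist}(x_i(k),\X^*)\to0$.
\end{corollary}
\pb
The first claim is Theorem \ref{thm:main} b). If $\X^*$ is bounded, all sublevel sets of $f$ are compact. The sequence $x_i(k)$ is then bounded, and all its cluster points are optimal.
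\pe

\begin{remark}
The exact convergence theorem of \cite{ZZT} assumes bounded oracle outputs, $\sup_kL_k<\infty$, $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_k\delta_k<\infty$. Corollary \ref{cor:exact} needs none of these, although it does not contain that theorem, whose summability condition allows occasional large $\delta_k$. The corollary covers, for instance, Huber smoothing of the LASSO with a vanishing smoothing parameter, as in the experiment of \cite{ZZT}, where $L_k\to\infty$.
\end{remark}

\section{Worst-Case Examples}\label{sec:ex}

In this section we show that the dependence on $n$ and $\kappa$ in Theorem \ref{thm:main} is necessary. Fix any $m\ge1$ and any weights and step sizes satisfying Assumptions \ref{ass:graph} and \ref{ass:step}. For $K\in(0,\infty]$, define
\[
E(n,K)=\sup\ \limsup_{k\to\infty}\frac{f(x_{\rm av}(k))-f^*}{m\delta}.
\]
The supremum runs over all problems \eqref{prob} on $\R^n$, all oracles with fixed parameters such that $\kappa\le K$, and all initial estimates.

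We first reduce lower bounds on $E$ to the construction of a curve.

\begin{lemma}\label{lem:real}
Let $1\le d\le n$. Let $G\subset\R^d$ be compact and convex, with $0\in\mathrm{int}\,G$ and $\|g\|\le1/2$ on $G$. Put
\[
h(x)=\max_{g\in G}g^\top x,\qquad \Psi(x,g)=h(x)-g^\top x+\|g\|^2.
\]
Let $\Gamma\colon[0,T]\to\R^d$ be a continuous, piecewise $C^1$ curve with $\Gamma(0)=0$. Suppose that, for some $\sigma<1$ and all but finitely many $\tau$,
\begin{align}\label{eq:adm}
-\dot\Gamma(\tau)\in G,\qquad \Psi(\Gamma(\tau),-\dot\Gamma(\tau))\le\sigma.
\end{align}
Then, for all $K\ge4(\sqrt T+1)^2$ and all $g\in G$,
\[
E(n,K)\ge g^\top\Gamma(T)-\tfrac12\|g\|^2.
\]
\end{lemma}
\pb
We may assume $\sigma\ge1/4$. Since $h\ge0$, \eqref{eq:adm} gives $\frac{\rm d}{{\rm d}\tau}\frac12\|\Gamma\|^2\le1$. Thus $\Gamma$ stays in the ball $U=\{x\in\R^d\mid\|x\|\le\sqrt{2T}\}$.

{\it Step 1: the objective.} Regard $\R^d$ as a subspace of $\R^n$, and give every agent the function
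\[
\phi(y)=\min_{x\in U}\Big\{h(x)+\frac12\|y-x\|^2\Big\},\qquad y\in\R^n.
\]
As a Moreau envelope, $\phi$ is convex with a $1$-Lipschitz gradient \cite{Moreau}. Since $h>0$ away from the origin, the unique minimizer of $\phi$ is $0$, and $\phi(0)=0$. Moreover, $\phi(y)\le1$ implies $\|y\|\le\sqrt{2T}+\sqrt2$. With $(\delta,L)=(1,2)$ we therefore have $\kappa\le4(\sqrt T+1)^2$.

For $x\in U$, $g\in G$ and $y\in\R^n$,
\begin{align}\label{eq:valid}
0\le\phi(y)-g^\top y+\tfrac12\|g\|^2\le\Psi(x,g)+\|y-x\|^2.
\end{align}
The left inequality follows by replacing $h$ with its linear minorant of slope $g$ in the definition of $\phi$. The right one follows from $\phi(y)\le h(x)+\frac12\|y-x\|^2$ and $-g^\top(y-x)\le\frac12\|g\|^2+\frac12\|y-x\|^2$. Hence $(g^\top x-\frac12\|g\|^2,\,g)$ is a valid answer of a $(1,2)$-oracle at $x$ whenever $\Psi(x,g)\le1$.

{\it Step 2: closing the curve.} Let $G$ contain the ball of radius $r_0>0$ about the origin. From $\Gamma(T)$, follow $\dot x=-g$, where $g$ is the projection of $x$ onto $G$, for as long as $\|x\|>r_0$. The projection satisfies $(g'-g)^\top(x-g)\le0$ for all $g'\in G$. This gives
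\[
\Psi(x,g)\le\max_{g'\in G}g^\top g'\le\tfrac14,\qquad g^\top x\ge\|g\|^2\ge r_0^2,
\]
where the last inequality holds because $g=x$ or $g$ is on the boundary of $G$. So $\|x\|$ decreases, and in finite time we reach a point $x_0$ with $\|x_0\|\le r_0$. From there, move to the origin with constant velocity $-x_0$. On this segment, $\Psi(\lambda x_0,x_0)=\lambda h(x_0)+(1-\lambda)\|x_0\|^2\le1/4$ for $0\le\lambda\le1$. Repeating the loop extends $\Gamma$ to a periodic curve in $U$ that satisfies \eqref{eq:adm} almost everywhere.

{\it Step 3: sampling.} Choose $k_0$ such that $\alpha_k\le1-\sigma$ for $k\ge k_0$. Put $\tau_k=0$ for $k\le k_0$ and $\tau_{k+1}=\tau_k+\alpha_k$ for $k\ge k_0$. Define
\[
z_k=\Gamma(\tau_k),\qquad \bar g_k=(z_k-z_{k+1})/\alpha_k.
\]
For $k<k_0$ both vectors vanish. For $k\ge k_0$, the vector $\bar g_k$ is the mean of $-\dot\Gamma$ over $[\tau_k,\tau_{k+1}]$, so it lies in $G$. On $\R^d\times G$, the function $\Psi$ is $1$-Lipschitz in $x$ and convex in $g$. As the speed of $\Gamma$ is at most $1/2$, Jensen's inequality gives $\Psi(z_k,\bar g_k)\le\sigma+\alpha_k/2\le(1+\sigma)/2$ for $k\ge k_0$.

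An oracle is a function of the query point, so we must make the sampled points distinct. For $\lambda<1$ close enough to $1$, uniform continuity of $\Psi$ on $U\times G$ shows that the points $y_k=\lambda z_k$ satisfy, for all $k$,
\[
y_k\in\mathrm{int}\,U,\qquad \hat g_k:=\frac{y_k-y_{k+1}}{\alpha_k}\in\mathrm{int}\,G,\qquad \Psi(y_k,\hat g_k)<1.
\]
For each $k$ this is an open condition on $(y_k,y_{k+1})\in\R^d\times\R^d$, and each point occurs in at most two conditions. We can therefore perturb the $y_k$ by amounts tending to zero so that they become pairwise distinct and all conditions remain true.

Let the oracle return $(\hat g_k^\top y_k-\frac12\|\hat g_k\|^2,\,\hat g_k)$ at $y_k$, and $(\phi(x),\nabla\phi(x))$ at every other point $x$. By Step 1, this is a $(1,2)$-oracle. If all agents use it and start at $y_1$, then \eqref{alg} gives $x_i(k)=y_k$ for all $i$ and $k$. Since $\tau_k\to\infty$, $\tau_{k+1}-\tau_k\to0$ and $\Gamma$ is periodic, $\lambda\Gamma(T)$ is a cluster point of $\{y_k\}$. As $F=m\phi$, we get $E(n,K)\ge\phi(\lambda\Gamma(T))$. Let $\lambda\uparrow1$ and use the left inequality in \eqref{eq:valid}.
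\pe

The second main theorem follows by choosing two particular curves.

\begin{theorem}\label{thm:lower}
For every $n\ge1$, the worst-case steady-state error satisfies:
\begin{itemize}
\item[a)] $n\le E(n,\infty)\le2n-1$;
\item[b)] $\frac1{40}\min\{n,\ln K\}\le E(n,K)\le2\min\{n,\ln K\}$ if $1024\le K<\infty$;
\item[c)] $\frac12\ln K-3.4\le E(n,K)\le\frac12\ln K+1.4$ if $16\le K\le4n^2$.
\end{itemize}
\end{theorem}
\pb
The upper bounds follow from Theorem \ref{thm:main}, since $1+\frac12\ln2<1.4$.

{\it The common construction.} Let $1\le d\le n$, and let $p_r,s_r>0$ for $1\le r\le d$. Define the triangular family (compare \cite{HLPR,ZG})
\[
u_0=\sum_{j=1}^dp_je_j,\qquad u_r=\sum_{j=r+1}^dp_je_j-s_re_r\quad(1\le r\le d),
\]
and let $G$ be its convex hull. If $u_r^\top y\le0$ for all $r$, then taking $r=d,\dots,1$ in turn shows that all coordinates of $y$ are nonnegative, and $r=0$ forces $y=0$. Hence $0\in\mathrm{int}\,G$. Put
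\[
v_r=s_rp_r-\sum_{j=r+1}^dp_j^2,\qquad D_r=s_r(s_r+p_r)\qquad(1\le r\le d).
\]
Then $u_j^\top u_r=-v_r$ for $0\le j<r$, and $\|u_r\|^2=D_r-v_r$. Both of our parameter choices will satisfy
\begin{align}\label{eq:par}
v_1\ge\dots\ge v_d>0,\qquad D_r\le\tfrac14,\qquad \|u_0\|^2\le\tfrac14.
\end{align}
In particular, $\|u_r\|^2\le D_r$ for $r\ge1$, and $\|g\|\le1/2$ on $G$.

For $x=-\sum_{j=1}^dt_ju_j$ with all $t_j\ge0$, we compute
\[
u_0^\top x=\sum_{j=1}^dt_jv_j,\qquad (u_0-u_r)^\top x=D_rt_r+\sum_{j=1}^{r-1}t_j(v_j-v_r)\ge0.
\]
Thus $h(x)=u_0^\top x$. Our curves have the form $\Gamma=-\sum_jt_ju_j$, where the $t_j$ start at zero and are nondecreasing. We parametrize them by $\tau=\sum_jt_j$. The rates $\pi_j=\dot t_j$ then form a probability vector, so $-\dot\Gamma\in G$. By convexity of $\Psi$ in its second argument,
\begin{align}\label{eq:psi}
\Psi(\Gamma,-\dot\Gamma)\le\sum_{r=1}^d\pi_r\Big[D_r(t_r+1)+\sum_{j=1}^{r-1}t_j(v_j-v_r)\Big].
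\end{align}
Suppose the right side stays below a constant smaller than $1$, and let $T_r$ be the final value of $t_r$. With $T=\sum_rT_r$ and $g=u_0$, Lemma \ref{lem:real} gives
\begin{align}\label{eq:height}
E(n,K)\ge\sum_{r=1}^dT_rv_r-\tfrac12\|u_0\|^2\qquad\text{for }K\ge4(\sqrt T+1)^2.
\end{align}

{\it Proof of a) and b).} Here the stages have geometrically decreasing durations, as in the lower bound of \cite{BCCP}. For $0<\rho\le1/4$, take $p_r=\rho^r$ and $s_r=\rho^{r+1}$. Then
\[
D_r=(1+\rho)\rho^{2r+1},\qquad (1-2\rho)\rho^{2r+1}\le v_r\le\rho^{2r+1},\qquad \|u_0\|^2\le2\rho^2,
\]
so \eqref{eq:par} holds. For $r=d,\dots,1$ in turn, raise $t_r$ alone from $0$ to $T_r=(1-\rho)\rho^{-2r-1}$. While $t_r$ moves, $t_j=0$ for all $j<r$. The right side of \eqref{eq:psi} is therefore at most $1-\rho^2+(1+\rho)\rho^3<1$. Also $1\le T\le\rho^{-2d-1}$. By \eqref{eq:height},
\[
E(n,K)\ge d(1-\rho)(1-2\rho)-\rho^2\ge d(1-3\rho)\qquad\text{for }K\ge16\rho^{-2d-1}.
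\]
Taking $d=n$ and $\rho\downarrow0$ proves a).

For b), take $\rho=1/4$, $N=\lfloor\log_{16}(K/64)\rfloor\ge1$ and $d=\min\{n,N\}$. Then $E(n,K)\ge d/4$. Since $K<1024\cdot16^N\le2^{14N}$, we have $N\ge(\ln K)/10$, which proves b).

{\it Proof of c).} To reach the coefficient $1/2$, we move two of the $t_j$ at a time along a circular arc. For a given index $r$, write $\ell=r+4$, and take $s_r=\ell^{-1/2}$ and $p_r=\ell^{-3/2}$. Comparison with an integral gives
\[
v_r\ge\frac1{2\ell^2},\qquad \|u_0\|^2\le\frac1{32}.
\]
The numbers $D_r=(\ell+1)/\ell^2$ are decreasing and at most $6/25$. For $r<d$,
\[
0<v_r-v_{r+1}=\frac1{\ell^2}-\frac1{(\ell+1)^2}-\frac1{(\ell+1)^3}<\frac2{\ell^3}.
\]
So \eqref{eq:par} holds.

First raise $t_d$ alone from $0$ to $d$. During this stage, the right side of \eqref{eq:psi} is at most $(d+5)(d+1)/(d+4)^2<1$. Then, for $r=d-1,\dots,1$ in turn, keep the other coefficients fixed and let
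\[
t_{r+1}=r+1+r\sin\theta,\qquad t_r=r(1-\cos\theta),\qquad 0\le\theta\le\pi/2.
\]
Each arc starts where the previous stage ends. Along it, $(\pi_{r+1},\pi_r)=(\cos\theta,\sin\theta)/(\cos\theta+\sin\theta)$. The products $\sin\theta\cos\theta$ cancel, and
\[
\pi_{r+1}t_{r+1}+\pi_rt_r=\frac{(r+1)\cos\theta+r\sin\theta}{\cos\theta+\sin\theta}\le r+1.
\]
Since $t_j=0$ for $j<r$, the right side of \eqref{eq:psi} is at most
\[
D_r(r+2)+r(v_r-v_{r+1})\le\frac{(\ell+1)(\ell-2)}{\ell^2}+\frac2{\ell^2}=1-\frac1\ell\le1-\frac1{d+4}.
\]
The final values are $T_r=2r-1$, so $T=d^2$. Moreover,
\[
\sum_{r=1}^dT_rv_r\ge\sum_{\ell=5}^{d+4}\Big(\frac1\ell-\frac9{2\ell^2}\Big)\ge\ln\frac{d+5}5-1,
\]
because $\sum_{\ell\ge5}\ell^{-2}\le\int_{9/2}^\infty x^{-2}\,{\rm d}x=2/9$ by convexity. Now take $d=\lfloor\sqrt K/2\rfloor-1$. Then $1\le d\le n$, $4(d+1)^2\le K$ and $d+5\ge\sqrt K/2$. By \eqref{eq:height},
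\[
E(n,K)\ge\tfrac12\ln K-\ln10-1-\tfrac1{64}\ge\tfrac12\ln K-3.4.
\]
This proves c).
\pe

\begin{remark}
In these examples the local functions are smooth, the minimizer is unique, the oracle does not change with time, and $\|g_i(k)\|\le1/2$. With connected undirected graphs and square summable step sizes, they satisfy all hypotheses used for \eqref{eq:old} in \cite{ZZT}. Thus, in every dimension $n\ge2$, those hypotheses allow the objective gap to come back infinitely often to nearly $n\,m\delta$. Since the weights and step sizes were arbitrary, neither faster mixing nor another vanishing nonsummable step size sequence prevents this.
\end{remark}

\section{Conclusion}\label{sec:con}

We have replaced the subsequential guarantee for the distributed subgradient method with inexact oracle by a guarantee for all large times and all agents, under weaker assumptions. The worst-case steady-state gap has order $m\delta\min\{n,\ln\kappa\}$ for large $\kappa$. It equals $m\delta$ on the line, and $m\delta\big(\frac12\ln\kappa+O(1)\big)$ in high dimension. For $n\ge2$ we have located $E(n,\infty)$ only within the interval $[n,2n-1]$, and its exact value remains open.

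\end{document}
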